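\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\he}{\mathrm{he}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\bigskip\noindent\underline{\textbf{\emph{#1}}}\ }

\begin{document}
\title{Precise computational limits of single-index regression under sample correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\textbf{Abstract}}\smallskip
We study regression with a Gaussian design whose $m$ rows are correlated, as in an ARMA time series, and whose responses are an arbitrary noisy or noiseless function of one linear combination of the $n$ features. In the proportional regime we determine the exact optimal risk of all estimators that use $o(n)$ matrix-vector products with the design and unlimited further computation. It is given by one scalar equation, and an explicit algorithm attains it with $O(\log n)$ products. The lower bound needs no complexity conjecture. We obtain a sharp threshold $\alpha_c$ on $m/n$ for nontrivial estimation. For independent samples this threshold is infinite whenever the generative exponent $k_*$ of the response exceeds two, and the known efficient methods need about $n^{k_*/2}$ samples. We prove that any fixed positive correlation makes the threshold finite for \emph{every} informative response, with risk $O(n/m)$ for large $m/n$. For pairs of samples with correlation $\rho\to0$ and even responses, the generative exponent reappears in the law $\alpha_c\sim C\rho^{-(2k_*-2)}$.

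\medskip\noindent\textbf{Index Terms: Single-index models; Correlated samples; Computational thresholds; Message passing.}

\section{Introduction}

Correlation among training samples is usually counted as a loss of effective sample size. Stojnic \cite{Sto} computed the exact risks of ridge regression, least squares and minimum norm interpolation for Gaussian designs with correlated rows and columns. His numerical evaluations also showed that stronger row correlation need not increase the risk. This raises two questions. What is the best risk that can be reached in practice from correlated samples, and how much can correlation help?

Two lines of work suggest that the answers are most interesting for nonlinear responses. The first concerns single-index models with independent samples. There the apparent computational cost is governed by an integer $k_*$, the generative exponent \cite{DPLB}. When $k_*\ge3$, statistical query and low-degree methods need about $n^{k_*/2}$ samples, although a nearly linear number contains enough information. The second concerns Boolean functions, which can be easier to learn from a random walk than from independent examples \cite{BMOS,CMM}.

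We answer both questions at the level of precision of \cite{Sto}, for an arbitrary single-index response and for estimators that access the design through matrix-vector products. With a linear response and white noise, correlation never improves the optimal risk. With a nonlinear response it can change the risk from that of the zero estimator to $O(n/m)$.

\section{Mathematical model and definitions}

The design is $X\in\R^{m\times n}$ and the unknown vector is $\beta\in\R^n$. Given $X$, the responses are independent, with
\[
y_t\sim P(\,\cdot\mid z_t),\qquad z=X\beta ,
\]
where the channel $P$ is any Markov kernel from $\R$ to $\R$. It may be deterministic or discontinuous. If $A^TA$ is the covariance of a row of $X$, the risk of an estimator is
\[
\cR(\hat\beta)=\min_{\pm}\|A(\hat\beta\mp\beta)\|^2 .
\]
This is the prediction risk of \cite{Sto} up to a sign, which some channels do not identify. We normalize $\|A\beta\|=1$, so that $\cR(0)=1$.

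\subsection{Dimensions}

We let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$ and $P$ fixed. ``With high probability'' (w.h.p.) means with probability tending to one. Constants $c,C>0$ do not depend on $n$. Norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $P_V,P_V^\perp$ are the projections on a subspace $V$ and on its complement.

\subsection{Statistics}

As in \cite[Section 4]{Sto}, $X=K^{1/2}ZA$, where $Z$ has iid standard normal entries and $K,A$ are invertible. We take $K,A,P$ to be known. A change of variables then gives $A=I$, which we assume from now on. Put
\[
u=Z\beta\sim N(0,I_m),\qquad z=K^{1/2}u,\qquad J=K^{-1}.
\]
For some constant $\kappa$, which may be arbitrarily large, we assume
\begin{equation}\label{eq:K}
K_{tt}=1,\qquad \|K\|\le\kappa,\qquad |J_{ij}|\le\kappa e^{-|i-j|/\kappa}.
\end{equation}
Every well-conditioned correlation matrix with exponentially decaying entries satisfies \eqref{eq:K} \cite{Jaf}. Examples are stationary ARMA processes with positive spectral density, independent well-conditioned clusters of bounded size, and the row covariances simulated in \cite{Sto} (with a fixed parameter below one) after normalizing the diagonal.

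Let $(z_1,y_1)$ be a single pair and let $\he_l$ be the orthonormal Hermite polynomials. The channel is \emph{informative} if $y_1$ is not independent of $z_1$. It is \emph{even} if $(-z_1,y_1)$ has the law of $(z_1,y_1)$. Its \emph{generative exponent} $k_*$ is the least $l\ge1$ for which $\vartheta_l(y_1)=\E[\he_l(z_1)\mid y_1]$ is not almost surely zero. It is finite for every informative channel.

Our formulas involve an auxiliary model with no design matrix. For $s\ge0$ and an independent $g\sim N(0,I_m)$, one observes $y$ and $Y_s=su+\sqrt s\,g$. Define
\begin{equation}\label{eq:H}
r_s=(1+s)u-Y_s,\qquad N_s=\E[r_s\mid y,Y_s],\qquad H_m(s)=\frac1m\E\|N_s\|^2 .
\end{equation}
We assume that $H_m$ converges pointwise to a function $H$. We show after Lemma \ref{lem:local} that this always holds along subsequences, that it holds for stationary $K$, and that $H$ is nondecreasing and $C^1$.

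\subsection{Estimators}

An \emph{estimator with $T$ products} knows $y$ and may request $T$ vectors of the form $Xv$ or $X^Tw$. It chooses $v$ and $w$ adaptively, and may use randomness and unlimited computation. This class contains gradient and proximal methods, power and Lanczos iterations, and approximate message passing (AMP). It also contains full-batch training of a network with a linear first layer, at a cost of two products per first-layer neuron and step. Since $n$ products reveal all of $X$, a lower bound of order $n$ is the strongest possible. Products with $X$ and with $Z$ are equivalent, so we use $Z$.

\subsection{Relevant literature and our contributions}

Precise results for correlated samples mostly concern linear responses \cite{Sto,AZP,TLB,HYLA} or convex estimators such as logistic regression \cite{MHA}. For independent samples and general channels, the AMP risk is described in \cite{Ran,BKMMZ} and the spectral threshold in \cite{LL,MM}. Troiani et al.\ \cite{TCDKZ} give the AMP equations and their instability threshold for channels that act on independent groups of a fixed number of rows. After whitening, that setting includes block-diagonal $K$. AMP is known to be optimal among first order methods with a \emph{bounded} number of steps \cite{CMW,MW}. Computational benefits of dependent data are known for Boolean functions and Markov random fields \cite{BMOS,CMM,GMM}, and benefits of label queries for Gaussian multi-index models \cite{DKKTZ}.

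Set
\begin{equation}\label{eq:main}
s_*(\alpha)=\inf\{s>0:\alpha H(s)<s\},\qquad
\alpha_c=\begin{cases}0,&H(0)>0,\\ 1/H'(0),&H(0)=0,\end{cases}
\end{equation}
with $\inf\emptyset=1/0=\infty$. Here
\[
H(0)=\lim\frac1m\E\big\|\E[u\mid y]\big\|^2,\qquad
H'(0)=\lim\frac1m\E\big\|\Cov(u\mid y)-I\big\|_F^2 .
\]
Theorem \ref{thm:main} shows that, for all but countably many $\alpha$, the optimal limiting risk with $o(n)$ products is exactly
\[
\frac1{1+s_*(\alpha)} .
\]
The optimal risk equals one for $\alpha<\alpha_c$ and is smaller than one for $\alpha>\alpha_c$. An algorithm with $O(\log n)$ products and no side information attains it. For $K=I$ these are the formulas of \cite{BKMMZ,MM}. Compared with the works above, the samples may form a single dependent trajectory, the channel needs no regularity, and the lower bound allows a linear number of arbitrary steps. Theorem \ref{thm:finite} shows that positive correlation makes $\alpha_c$ finite for every informative channel. Corollary \ref{cor:pairs} finds its exact growth as the correlation vanishes.

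Several tools are borrowed. Conditioning a Gaussian matrix on adaptive products is standard for AMP \cite{Bol,MW} and for query lower bounds \cite{SER,BHSW}. Growth from a random start was analyzed for a spiked matrix model in \cite{LFW}. We control the posterior through the cluster representation of \cite{ES}, applied to two replicas as in \cite{CMR}.

\section{Precise analysis of the optimal estimator}

We follow the four-step layout of Random Duality Theory used in \cite{Sto}. The auxiliary model \eqref{eq:H} plays the role of the random dual. Since the estimator does not solve a prescribed optimization program, we compare the two models by a change of measure instead of Gordon's theorem. Until the end of this section $\beta$ is uniform on the unit sphere.

\step{1) Algebraic characterization:}
We arrange the products in rounds. After $k$ rounds there are orthonormal vectors $v_1,\dots,v_k$ spanning $V_k\subset\R^n$. There are also orthogonal vectors $w_1,\dots,w_k$, each of norm zero or one, spanning $W_k\subset\R^m$. Round $k$ has one of two types.
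\begin{itemize}
\item In a \emph{right round} the estimator chooses a unit $v_k\perp V_{k-1}$, sets $w_k=0$, and learns $Zv_k$.
\item In a \emph{left round} it chooses a unit $w_k\perp W_{k-1}$. It learns the direction $v_k$ of $P^\perp_{V_{k-1}}Z^Tw_k$, and then $Zv_k$.
\end{itemize}
Thus $Z^TW_k\subset V_k$, the estimator knows $Z$ on $V_k$, and it knows $Z^T$ on $W_k$. A round costs at most two products, and a product can be obtained from at most one round. One more right round puts the output in $V_k$. We may therefore assume a fixed number $T\le\min(m,n)/4$ of rounds and $\hat\beta\in V_T$. With
\[
c_k=\ip{v_k}\beta,\qquad q_k=\sum_{j\le k}c_j^2,\qquad s_k=\frac{q_k}{1-q_k},
\]
we have
\begin{equation}\label{eq:risk}
\cR(\hat\beta)\ge1-q_T=\frac1{1+s_T},\qquad\text{with equality for }\hat\beta=\pm\sum_{j\le T}c_jv_j .
\end{equation}

\begin{lemma}[Exact representation of the rounds]\label{lem:rep}
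On an enlarged probability space there are scalars $\zeta_k$, $\chi_k>0$ and vectors $\xi_k\in\R^m$ with the following properties. Put $h_0=u$, $\ell_k=(\zeta_k^2+\chi_k^2)^{1/2}$ and
\begin{equation}\label{eq:rot}
e_k=\frac{\zeta_kh_{k-1}+\chi_k\xi_k}{\ell_k},\qquad
h_k=\frac{\chi_kh_{k-1}-\zeta_k\xi_k}{\ell_k}.
\end{equation}
Condition on $u$, $y$, the estimator's coins, and the variables $(v_j,w_j,\zeta_j,\chi_j,\xi_j)_{j<k}$. Then $\chi_k^2$ is chi-square with $n-k$ degrees of freedom and $\xi_k\sim N(0,I_m)$. In a right round $\zeta_k\sim N(0,1)$. In a left round $\zeta_k=\ip{w_k}{h_{k-1}}$, and $v_k$ is uniform on the unit sphere of $V_{k-1}^\perp$. In each case the three new random objects are independent. Moreover,
\begin{equation}\label{eq:obs}
c_k=\sqrt{1-q_{k-1}}\,\frac{\zeta_k}{\ell_k},\qquad
Zv_k=\ell_kw_k+P^\perp_{W_k}e_k,\qquad
ZP^\perp_{V_k}\beta=\sqrt{1-q_k}\,P^\perp_{W_k}h_k .
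\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_k$ be the direction of $P^\perp_{V_k}\beta$. We show by induction that, conditionally on $u$, $y$, the coins and the variables of the first $k$ rounds, $\theta_k$ is uniform on the unit sphere of $V_k^\perp$ and
\begin{equation}\label{eq:ind}
ZP^\perp_{V_k}=P^\perp_{W_k}\big[h_k\theta_k^T+G(P^\perp_{V_k}-\theta_k\theta_k^T)\big],
\end{equation}
with $G$ an independent standard Gaussian matrix. This holds for $k=0$ because $y$ depends on $(Z,\beta)$ only through $u$. Assume it for $k-1$ and write $\theta=\theta_{k-1}$.

In a left round, $P^\perp_{V_{k-1}}Z^Tw_k$ is $\zeta_k\theta$ plus a standard Gaussian vector in the $(n-k)$-dimensional space $V_{k-1}^\perp\cap\theta^\perp$. Let $\chi_k$ be the length of that vector. By rotation invariance, given $\chi_k$, the pair $(v_k,\theta)$ is uniform among pairs of unit vectors in $V_{k-1}^\perp$ with inner product $\zeta_k/\ell_k$. In a right round, $\ip{v_k}\theta$ is one coordinate of a uniform unit vector, so it can be written as $\zeta_k/\ell_k$ with the stated laws.

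In both cases $\theta=(\zeta_kv_k+\chi_k\theta_k)/\ell_k$, where $\theta_k$ is conditionally uniform. The matrix $P^\perp_{W_k}G$ is independent of these variables. The unit vector $\theta'=(\chi_kv_k-\zeta_k\theta_k)/\ell_k$ is orthogonal to $\theta$, and
\[
v_k=(\zeta_k\theta+\chi_k\theta')/\ell_k,\qquad \theta_k=(\chi_k\theta-\zeta_k\theta')/\ell_k .
\]
Let $\xi_k$ be $P^\perp_{W_k}G\theta'$ plus an independent standard Gaussian vector in $W_k$. Then $P^\perp_{W_k}Zv_k=P^\perp_{W_k}e_k$ and $P^\perp_{W_k}Z\theta_k=P^\perp_{W_k}h_k$. The inclusions $Z^TW_j\subset V_j$ give $P_{W_k}Zv_k=\ell_kw_k$ and $P_{W_k}ZP^\perp_{V_k}=0$. The restriction of $P^\perp_{W_k}G$ to $V_k^\perp\cap\theta_k^\perp$ has not been used. This proves \eqref{eq:obs} and \eqref{eq:ind}.
\end{proof}

Define
\[
a_k=\frac{\zeta_k\sqrt{1+s_{k-1}}}{\chi_k},\qquad r^k=\sqrt{1+s_k}\,h_k,\qquad Y^k=(1+s_k)u-r^k .
\]
Equations \eqref{eq:rot} and \eqref{eq:obs} give $1+s_k=\prod_{j\le k}\ell_j^2/\chi_j^2$ and $u=\sum_{j\le k}c_je_j+\sqrt{1-q_k}\,h_k$. Hence
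\begin{equation}\label{eq:id}
s_k=\sum_{j\le k}a_j^2,\qquad r^k=u-\sum_{j\le k}a_j\xi_j,\qquad
Y^k=(1+s_k)\sum_{j\le k}c_je_j=(1+s_k)\sum_{j\le k}c_jZv_j-P_{W_k}r^k .
\end{equation}
The maps \eqref{eq:rot} are orthogonal, so w.h.p., for all $k\le T$,
\begin{equation}\label{eq:op}
\|[e_1,\dots,e_k,h_k]\|=\|[u,\xi_1,\dots,\xi_k]\|\le3\sqrt m .
\end{equation}

\begin{lemma}[Increments of the overlap]\label{lem:inc}
For all $\bar s,\epsilon>0$ there is $c>0$ with the following property. If $T\le cn$, then w.h.p., for every $k<T$ with $s_k\le\bar s$,
\[
\sum_{j\le k+1}\big(a_j-\ip{w_j}{r^k}/\sqrt n\big)^2\le\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. In a left round $\chi_ja_j=\ip{w_j}{r^{j-1}}$. In a right round $w_j=0$, and for small $c$ the sum of $\chi_j^2a_j^2\le(1+\bar s)\zeta_j^2$ over such rounds is w.h.p.\ at most $\delta^2n$. For a fixed unit vector $x\in\R^T$,
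\[
\sum_{j\le k+1}x_j\ip{w_j}{r^{j-1}-r^k}=\sum_{i\le k}a_i\Big\langle\sum_{j\le i}x_jw_j,\ \xi_i\Big\rangle .
\]
The coefficient of $\xi_i$ is determined before $\xi_i$. This is therefore a martingale in $k$ with conditionally Gaussian increments and total conditional variance at most $s_k$. The probability that it exceeds $\delta\sqrt n$ while $s_k\le\bar s$ is at most $\exp(-\delta^2n/2\bar s)$. A union bound over a $1/2$-net of size $5^T$ gives $\sum_{j\le k+1}\ip{w_j}{r^{j-1}-r^k}^2\le4\delta^2n$ w.h.p. Finally, for small $c$, w.h.p.\ $|\chi_j/\sqrt n-1|\le\delta$ for all $j$, and $\|r^k\|\le C\sqrt n$ by \eqref{eq:op}. Take $\delta$ small.
\end{proof}

\step{2) Determining the random dual:}
If the $c_j$ were deterministic, $(u,Y^k)$ would have the law of $(u,Y_{s_k})$. We show that their adaptivity costs only a small exponential factor. Call a random subspace $W$ in the auxiliary model \emph{observable} if it is conditionally independent of $u$ given $(y,Y_s)$.

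\begin{lemma}[Comparison with the random dual]\label{lem:dual}
Let $I\subset[0,\infty)$ be a compact interval. Let $F(s,Y;u,y,W)$ be uniformly continuous in $(s,Y/\sqrt m)\in I\times\R^m$, with a modulus that does not depend on $n,y,W$ or on $u$ with $\|u\|\le3\sqrt m$. Suppose that, for some $c_0>0$ and all large $n$,
\[
\PP\big(F(s,Y_s;u,y,W)>0\big)\le e^{-c_0n}
\]
for every $s\in I$ and every observable $W$ of dimension at most $c_0n$. Then for each $\epsilon>0$ there is $c>0$ such that every estimator with $T\le cn$ rounds satisfies, w.h.p.,
\[
F(s_k,Y^k;u,y,W_{k+1})\le\epsilon\qquad\text{for all }k<T\text{ with }s_k\in I .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:rep} we may generate the coins, the $\zeta_j$ of right rounds and the $v_j$ of left rounds from a seed that is independent of $(u,y)$. Fix the seed. The case $k=0$ is the hypothesis, so fix $k\ge1$. Put
\[
\cE=[e_1,\dots,e_k],\qquad \mathbf c=(c_j)_{j\le k},\qquad D_j=(\ell_j^2-n+j)/\sqrt n .
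\]
By \eqref{eq:obs}, $W_{k+1}$ is a function of $(y,\cE,D)$. We extend it arbitrarily to impossible values of $D$. The vector $\mathbf c$ is a function of $(u,y,\cE,D)$.

Let $\varphi$ be the standard Gaussian density on $\R^m$. Given the past, $D_j$ is a shifted and scaled chi-square variable whose density is at most $2$. Given the past and $D_j$, the density of $e_j$ is
\[
(\ell_j/\chi_j)^m\varphi(\xi_j)=(\ell_j/\chi_j)^m\,\varphi(e_j)\varphi(h_j)/\varphi(h_{j-1}).
\]
These factors telescope. With respect to $du\,\PP(dy\mid u)\,d\cE\,dD$, the joint density is therefore at most $2^kp_{\mathbf c}(u,\cE)$, where
\[
p_x(u,\cE)=\prod_{j\le k}\varphi(e_j)\cdot(1-\|x\|^2)^{-m/2}\,
\varphi\Big(\frac{u-\cE x}{\sqrt{1-\|x\|^2}}\Big).
\]
For a deterministic $x$ this is a probability density. Put $s(x)=\|x\|^2/(1-\|x\|^2)$ and $Y(x)=(1+s(x))\cE x$. Under $p_x$ the pair $(u,Y(x))$ has the law of $(u,Y_{s(x)})$, and $\cE$ is independent of $(u,y)$ given $Y(x)$. Thus $W_{k+1}$ is observable for each fixed $D$.

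Consider the event that \eqref{eq:op} holds, that all $\chi_j^2\le2n$, and that $\sum_{j\le T}(\chi_j^2-n+j)^2\le n^2$. It has high probability and does not depend on $k$. On it, $s_k\in I$ implies $\sum_{j\le k}\zeta_j^2\le2ns_k\le Cn$. So $D$ lies in a ball of radius $C\sqrt n$, whose volume is at most $(Cn/k)^{k/2}$.

Take a $\delta$-net of $\{x\in\R^k:s(x)\in I\}$ with at most $(3/\delta)^k$ points, and let $x$ be a net point nearest to $\mathbf c$. On the same event $p_{\mathbf c}\le e^{C\delta n}p_x$. For small $\delta$, the inequality $F>\epsilon$ at $(s_k,Y^k)$ implies $F>0$ at $(s(x),Y(x))$. Summing over $x$ and integrating over $D$ bounds the probability of a violation at round $k$, on this event, by
\[
2^k\,(3/\delta)^k\,(Cn/k)^{k/2}\,e^{C\delta n}\,e^{-c_0n}.
\]
Choose $\delta$ and then $c$ small, and sum over $k$.
\end{proof}

\step{3) Handling the random dual:}
The posterior of $z$ is not a product measure, and it can be very singular. Nevertheless its correlations decay at a rate that does not depend on the channel.

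Call data $\cD$ \emph{admissible} if they consist of the responses at a fixed set of sites and an observation $Lz+g'$. Here $g'$ is an independent standard Gaussian vector and $|(L^TL)_{ij}|\le Ce^{-|i-j|/\kappa}$. For bounded $s$ the data $(y,Y_s)$ are admissible, with $L^TL=sJ$. The law $N(0,K)$ has a density with respect to $N(0,I)$, under which the pairs $(z_t,y_t)$ are independent. By Bayes' rule the posterior given admissible data is proportional to
\begin{equation}\label{eq:post}
\exp\Big(-\sum_{i<j}Q_{ij}z_iz_j\Big)\prod_t\pi_t(dz_t),\qquad Q=J+L^TL .
\end{equation}
The measure $\pi_t$ depends on the data only through $y_t$, if it is observed, and the $t$-th coordinate of $L^T(Lz+g')$. Below, $f$ denotes $z_i$ (in which case $j=i$) or $z_iz_j$.

\begin{lemma}[Decay of posterior correlations]\label{lem:decay}
For admissible $\cD$ and $d=\operatorname{dist}(t,\{i,j\})$,
\[
\E\big[\Cov(f,z_t\mid\cD)^2\big]\le Ce^{-c\sqrt d}.
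\]
\end{lemma}

\begin{proof}
Let $z'$ be a conditionally independent copy of $z$ and put $\Delta=z-z'$. Unconditionally, each of $z,z'$ has law $N(0,K)$. Exchanging $z_a$ and $z'_a$ flips $\Delta_a$ and preserves $z_a+z_a'$. In the joint posterior the only factors affected are $e^{x_{ab}}$, where $x_{ab}=-Q_{ab}\Delta_a\Delta_b/2$.

Given $(z,z')$, open each edge $\{a,b\}$ independently with probability $1-e^{-2\max(x_{ab},0)}$. A closed edge then has weight $e^{-|x_{ab}|}$, which no flip changes. The weight of an open edge is unchanged when both ends are flipped. So the joint law is invariant under exchanging the two copies on the open cluster of $t$.

We have $2\Cov(f,z_t\mid\cD)=\E[(f(z)-f(z'))\Delta_t\mid\cD]$. The exchange reverses the sign of the integrand unless $t$ is connected to $\{i,j\}$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\E\big[\Cov(f,z_t\mid\cD)^2\big]\le C\,\PP(t\leftrightarrow\{i,j\})^{1/2}.
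\]

It remains to bound the probability that two sites at distance $d$ are connected. Between them choose $M=\lfloor\sqrt d\rfloor$ cuts, spaced $M$ apart. A connection requires an open edge across every cut. An edge is open with probability at most $\E|Q_{ab}\Delta_a\Delta_b|\le Ce^{-|a-b|/\kappa}$. So with probability at least $1-Ce^{-cM}$, no open edge longer than $M$ crosses any of the cuts. An edge of length at most $M$ crosses at most one of them.

Given $(z,z')$, the cut after site $p$ is crossed by no short open edge with probability at least $e^{-\Omega_p}$, where
\[
\Omega_p=\sum_{a\le p<b}|Q_{ab}\Delta_a\Delta_b|\le C\sum_ae^{-|a-p|/\kappa}(z_a^2+z_a'^2).
\]
These events are conditionally independent for the chosen cuts. The sum of the bounds over those cuts is $\sum_a\varpi_a(z_a^2+z_a'^2)$, with $\varpi_a\le C$ and $\sum_a\varpi_a\le CM$. Since $\|K\|\le\kappa$, it is at most $C'M$ with probability at least $1-2e^{-M}$. In that case half of the cuts have $\Omega_p\le2C'$, and short open edges cross all of them with conditional probability at most $e^{-cM}$.
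\end{proof}

\begin{lemma}[Regularity and locality]\label{lem:local}
The following hold uniformly in $m$ and in $s\in[0,\bar s]$.
\begin{itemize}
\item[(i)] With $C_s=\Cov(u\mid y,Y_s)$, we have $H_m'(s)=\frac1m\E\|(1+s)C_s-I\|_F^2$. These derivatives are bounded and equicontinuous.
\item[(ii)] If $B$ is an interval and $i,j\in B$ are at distance at least $d$ from its complement, then
\[
\E\big(\E[f\mid y,Y_s]-\E[f\mid y_B,Y_s]\big)^2\le Ce^{-c\sqrt d}.
\]
\item[(iii)] Split the sites into consecutive blocks of length $b$, the last possibly shorter. There is an observation $\eta=Lz+g'$ with $I/b\preceq L^TL\preceq CI$ such that the blocks of $z$ are independent given $(y,Y_s,\eta)$. The mean $\tilde z=\E[z\mid y,Y_s,\eta]$ satisfies $\E\|\tilde z-\E[z\mid y,Y_s]\|^2\le Cm/b$, with $C$ independent of $b$.
\end{itemize}
\end{lemma}

\begin{proof}
Add an observation to $\cD$ gradually, by setting $\cD_\tau=(\cD,\tau Lz+\mathsf B_\tau)$ for a Brownian motion $\mathsf B$. The filtering equation \cite[Chapter 8]{LS} says that $\E[f\mid\cD_\tau]$ is a martingale with diffusion coefficient $L\Cov(z,f\mid\cD_\tau)$. Hence
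\begin{equation}\label{eq:filter}
\E\big(\E[f\mid\cD_1]-\E[f\mid\cD]\big)^2=\int_0^1\E\|L\Cov(z,f\mid\cD_\tau)\|^2\,d\tau .
\end{equation}
All data $\cD_\tau$ used below are admissible.

(i) We have $H_m(s)=1+s-(1+s)^2\,\E\tr C_s/m$. The same identity, applied to the coordinates of $u$, gives $\frac d{ds}\E\tr C_s=-\E\|C_s\|_F^2$. This proves the formula.

Let $\Sigma_s=K^{1/2}C_sK^{1/2}$. Lemma \ref{lem:decay} gives $\E\|\Sigma_s\|_F^2\le Cm$, and the entries farther than $d$ from the diagonal contribute at most $Cme^{-c\sqrt d}$. Couple the $Y_s$ through one Brownian motion. By \eqref{eq:filter} and Lemma \ref{lem:decay}, each posterior first or second moment changes by at most $C|s-s'|$ in mean square between $s$ and $s'$. All moments of the $z_i$ are bounded, so each entry of $\Sigma_s$ changes by at most $C|s-s'|^{1/2}$ in mean square. Thus
\[
\E\|\Sigma_s-\Sigma_{s'}\|_F^2\le Cm\big(d|s-s'|^{1/2}+e^{-c\sqrt d}\big)\qquad\text{for all }d\ge1,
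\]
which proves equicontinuity.

(ii) Here $Q=(1+s)J$. For each $a\in B$ and $a'\notin B$, observe $|Q_{aa'}|^{1/2}(z_a-\operatorname{sign}(Q_{aa'})z_{a'})$ in independent unit noise. This cancels every interaction between $B$ and its complement in \eqref{eq:post}. After these observations, the posterior of $z_B$ is the same whether or not the responses outside $B$ are given. The observations satisfy $\|Lx\|^2\le C\sum_te^{-d_t/\kappa}x_t^2$, where $d_t$ is the distance from $t$ to the boundary between $B$ and its complement. Apply \eqref{eq:filter} and Lemma \ref{lem:decay} once with $\cD=(y,Y_s)$ and once with $\cD=(y_B,Y_s)$.

(iii) Make the same observations for all pairs in different blocks. Also observe each $z_t/\sqrt b$ in unit noise. Then $\|Lx\|^2\le\sum_t\varpi_tx_t^2$ with $\varpi_t\le C$ and $\sum_t\varpi_t\le Cm/b$. Sum \eqref{eq:filter} over $f=z_1,\dots,z_m$ and use Lemma \ref{lem:decay}.
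\end{proof}

By (i) and the Arzel\`a--Ascoli theorem, $H_m$ has subsequential limits. Any pointwise limit $H$ is nondecreasing and $C^1$, and $H_m,H_m'$ converge to $H,H'$ locally uniformly. For stationary $K$ the full sequence converges. Indeed $\E\tr C_s=\sum_{ij}J_{ij}\E(\Sigma_s)_{ij}$. By (ii) and stationarity, $\E(\Sigma_s)_{i,i+l}$ has a limit away from the two ends, and the averages of the diagonals of $J$ converge \cite{Gray}.

We will also use concentration of local statistics. Let $(U_t)_{t\le m}$ be a centered Gaussian vector with boundedly many coordinates per site, whose covariance has eigenvalues in $[1/C,C]$. Suppose that $F_t$ depends only on the sites within a fixed distance $d$ of $t$, and that $\E e^{|F_t|/C}\le2$. Then, for each $\epsilon>0$,
\begin{equation}\label{eq:conc}
\PP\Big(\Big|\sum_t(F_t-\E F_t)\Big|>\epsilon m\Big)\le2e^{-cm}.
\end{equation}
To see this, recall \cite[Theorem 1]{CDP}: if the joint covariance of Gaussian vectors $U^{(i)}$ is at most $p$ times its block-diagonal part, then $\E\prod_if_i(U^{(i)})\le\prod_i(\E f_i(U^{(i)})^p)^{1/p}$ for all $f_i\ge0$. Apply this to each of the $2d+1$ classes of disjoint windows, and combine the classes by H\"older's inequality. For small $|\tau|$ this gives $\E\exp(\tau\sum_t(F_t-\E F_t))\le e^{C\tau^2m}$, and \eqref{eq:conc} follows.

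Responses may appear in $F_t$, since $y_t$ can be written as a function of $z_t$ and one more independent normal variable. Also, $J$ is approximated in operator norm by its banded truncations. So \eqref{eq:conc} extends, with a larger prefactor, to the quadratic forms and traces involving $J$ that occur in the next proof.

\begin{lemma}[Characterization of the random dual]\label{lem:maps}
Fix $\bar s,\epsilon>0$.
\begin{itemize}
\item[(i)] There are $c_0>0$ and a map $\hat N(s,Y,y)$, with $\hat N/\sqrt m$ uniformly Lipschitz in $(s,Y/\sqrt m)$, that have the following property. For large $n$, every $s\le\bar s$ and every observable $W$ with $\dim W\le c_0n$, with probability at least $1-e^{-c_0n}$,
\[
\Big|\|\hat N(s,Y_s,y)\|-\sqrt{mH(s)}\Big|\le\epsilon\sqrt m,\qquad
\big\|P_W\big(r_s-\hat N(s,Y_s,y)\big)\big\|\le\epsilon\sqrt m .
\]
If $P$ is even, $\hat N$ is odd in $Y$.
\item[(ii)] If $H(0)=0$, there is a symmetric matrix $\Xi(y)$ of bounded norm such that w.h.p.
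\[
|u^T\Xi u-mH'(0)|\le\epsilon m,\qquad
\big|\|\Xi\|_F^2-mH'(0)\big|\le\epsilon m,\qquad |\tr\Xi|\le\epsilon m .
\]
\end{itemize}
Both maps are computed by linear algebra and $O(m)$ integrals of bounded dimension.
\end{lemma}

\begin{proof}
Let $\delta>0$ be small compared with $\epsilon$.

(i) Put $\omega=K^{1/2}Y$ and use blocks $B$ of length $b$. Given $Y_s=Y$, the block $z_B$ has law $N(\omega_B/(1+s),K_{BB}/(1+s))$. Its posterior given $(y_B,Y_s)$ is thus a measure depending only on $y_B$, multiplied by
\[
\exp\big(\omega_B^TK_{BB}^{-1}z_B-(1+s)z_B^TK_{BB}^{-1}z_B/2\big).
\]
Let $\hat z_B$ be the mean of this posterior conditioned on $[-M,M]^B$, or zero if that cube has no mass. It is bounded, and it is Lipschitz in $(s,\omega_B)$ because its derivatives are covariances of bounded variables. It is odd in $\omega_B$ when $P$ is even. Define
\[
\hat N=K^{-1/2}\big((1+s)\hat z-\omega\big),\qquad\text{so that}\qquad
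r_s-\hat N=(1+s)K^{-1/2}(z-\hat z).
\]
Conditioning on the cube changes the block mean by at most $Cb\,\E[\|z_B\|^2;\|z_B\|_\infty>M]$ in mean square. By Lemma \ref{lem:local}, we can choose $b$ and then $M$ so that $\E\|\hat N-N_s\|^2$ and $\E\|\hat z-\tilde z\|^2$ are at most $\delta^2m$. The first assertion now follows from \eqref{eq:conc}, applied to $\|\hat N\|^2$ with the Gaussian vector $(z,K^{1/2}g)$.

For the second, $\tilde z_B$ is a function of $y_B$ and of the coordinates in $B$ of $\Phi=K^{-1/2}Y_s+L^T\eta$. Since $L^TL\succeq I/b$, the covariance of $(z,K^{1/2}g,\Phi)$ is bounded above and below, uniformly in $s$. So \eqref{eq:conc} gives $\|\hat z-\tilde z\|\le2\delta\sqrt m$ outside an exponentially small event.

Next let $w$ be a unit vector determined by $W$, and put $x=K^{-1/2}w$. Let $z'$ be a conditionally independent copy of $z$ given $(y,Y_s,\eta,W)$. The blocks $\Delta_B=z_B-z_B'$ are conditionally independent and symmetric. For fixed $M'$, Hoeffding's inequality shows that $\sum_B\ip{x_B}{\Delta_B}1_{\{\|\Delta_B\|\le M'\}}$ exceeds $\delta\sqrt m$ in absolute value with exponentially small probability. The remaining blocks have total squared norm at most
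\[
4\sum_B\Big(\|z_B\|^21_{\{\|z_B\|>M'/2\}}+\|z'_B\|^21_{\{\|z'_B\|>M'/2\}}\Big).
\]
For large $M'$, \eqref{eq:conc} bounds this by $\delta^2m$ outside an exponentially small event. Hence $\E(|\ip x{z-z'}|-C\delta\sqrt m)_+$ is exponentially small. By Jensen's inequality the same holds with $\tilde z$ in place of $z'$. Markov's inequality and a union bound over a $1/2$-net of the unit sphere of $W$ finish the proof.

(ii) Define a symmetric matrix $S$ as follows. If $i,j$ lie in the same block $B$ and $|i-j|\le d$, let $S_{ij}$ be $\Cov(z_i,z_j\mid y_B)-K_{ij}$ clipped to $[-M,M]$. Otherwise let $S_{ij}=0$. We claim that, choosing $d$, then $b$, then $M$ large,
\[
\E\|S-(\Sigma_0-K)\|_F^2\le\delta^2m .
\]
Lemma \ref{lem:decay} controls the entries outside the band. It applies to $K$ too, with empty data. Inside the band, the entries near block boundaries form a small fraction, and Lemma \ref{lem:local}(ii) controls the others. Bounded fourth moments control the clipping.

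Put $\Xi=K^{-1/2}SK^{-1/2}$. Then $\E\|\Xi-(C_0-I)\|_F^2\le C\delta^2m$. We also have
\[
\E[uu^T\mid y]=C_0+N_0N_0^T,\qquad \E\|N_0\|^2=-\E\tr(C_0-I)=o(m).
\]
So the means of $u^T\Xi u$, $\|\Xi\|_F^2$ and $\tr\Xi$ are within $C\delta m+o(m)$ of $mH'(0)$, $mH'(0)$ and $0$. These quantities equal $z^TJSJz$, $\tr(SJSJ)$ and $\tr(SJ)$, and they concentrate by \eqref{eq:conc}.
\end{proof}

We now combine the three steps. Apply Lemma \ref{lem:dual} to the two bounds of Lemma \ref{lem:maps}(i), and then use Lemma \ref{lem:inc}. For all $\bar s,\epsilon>0$ we obtain a map $\hat N$ and a constant $c>0$ with the following property. If $T\le cn$, then w.h.p., for every $k<T$ with $s_k\le\bar s$, the vector $N^k=\hat N(s_k,Y^k,y)$ satisfies
\begin{equation}\label{eq:key}
\Big|\frac{\|N^k\|}{\sqrt n}-\sqrt{\alpha H(s_k)}\Big|\le\epsilon,\qquad
\sum_{j\le k+1}\Big(a_j-\frac{\ip{w_j}{N^k}}{\sqrt n}\Big)^2\le\epsilon^2 .
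\end{equation}
In particular $\sqrt{s_{k+1}}$ is within $\epsilon$ of $\|P_{W_{k+1}}N^k\|/\sqrt n$. This limits every estimator. It also identifies the best next product, which is the one that puts $N^k$ into $W_{k+1}$.

\begin{theorem}[Characterization of the optimal risk]\label{thm:main}
Let $P$ be any channel, assume \eqref{eq:K}, and let $H,s_*,\alpha_c$ be as in \eqref{eq:H} and \eqref{eq:main}. Fix $s\in(0,\infty)$.
\begin{itemize}
\item[(a)] Suppose that $\alpha H(s)<s$. There is $c>0$ such that, for uniformly distributed $\beta$, every estimator with at most $cn$ products has $\cR(\hat\beta)\ge1/(1+s)$ w.h.p.
\item[(b)] Suppose that $\alpha>\alpha_c$ and that $\alpha H(t)>t$ for all $t\in(0,s]$. For each $\epsilon'>0$ there is an estimator with $O(\log n)$ products such that, for every unit $\beta$, $\cR(\hat\beta)\le1/(1+s)+\epsilon'$ w.h.p. Its other work consists of polynomial-time linear algebra and $O(m)$ integrals of bounded dimension.
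\item[(c)] For all but countably many $\alpha$, the optimal limiting risk with $o(n)$ products is $1/(1+s_*(\alpha))$. The optimal risk is one for every $\alpha<\alpha_c$ and is less than one for every $\alpha>\alpha_c$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Use \eqref{eq:key} with $\bar s=s$ and $2\epsilon\le\sqrt s-\sqrt{\alpha H(s)}$. If $s_k\le s$, monotonicity of $H$ gives
\[
\sqrt{s_{k+1}}\le\sqrt{\alpha H(s_k)}+2\epsilon\le\sqrt s .
\]
By induction $s_T\le s$, and \eqref{eq:risk} applies. Part (b) is proved in step 4.

(c) Part (a) gives the lower bound $1/(1+s_*(\alpha))$. If $\alpha'<\alpha$ and $s_*(\alpha')>0$, then $\alpha'H(t)\ge t$ on $(0,s_*(\alpha'))$, and therefore $\alpha'\ge\alpha_c$. So (b) applies at $\alpha$ to every $s<s_*(\alpha')$. The bounds thus agree at all continuity points of the monotone function $s_*$, the case $s_*=0$ being attained by the zero estimator. For the last sentence, (a) applies to all small $s$ when $\alpha<\alpha_c$, and (b) applies to all small $s$ when $\alpha>\alpha_c$.
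\end{proof}

\step{4) Double checking that the bound is attained:}
We construct the estimator of Theorem \ref{thm:main}(b). It is cut off after $C\log n$ rounds, so Lemma \ref{lem:inc} holds for it with $\epsilon=o(1)$. All statements in this step hold w.h.p.

\medskip\noindent\emph{Tracking the state.}
In a left round the estimator sees $\ell_j=\ip{w_j}{Zv_j}$. Since $|\chi_j^2-n|\le n^{0.6}$ for all $j$, the number $(\ell_j^2-n)_+^{1/2}$ is within $n^{0.3}$ of $|\zeta_j|$. In a right round it estimates $\zeta_j$ by zero. Suppose that it knows the signs of all $\zeta_j$ with $|\zeta_j|\ge n^{0.3}$, and that $s_k$ is bounded. It can then compute $s_k$, $(a_j)_{j\le k}$ and $(c_j)_{j\le k}$ with error $o(1)$. By \eqref{eq:id} and Lemma \ref{lem:inc}, it can also compute
\begin{equation}\label{eq:track}
Y^k=(1+s_k)\sum_{j\le k}c_jZv_j-\sqrt n\sum_{j\le k}a_jw_j+o(\sqrt n).
\end{equation}

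\medskip\noindent\emph{First phase.}
If $H(0)>0$, skip this phase. Otherwise $\alpha H'(0)>1$. Take $\Xi$ from Lemma \ref{lem:maps}(ii) with a small tolerance, and then a small constant $\underline s>0$. Round 1 is a right round with a uniformly random $v_1$. The following rounds are left rounds, with
\[
w_{k+1}=\frac{\Xi_kZv_k}{\|\Xi_kZv_k\|}=\frac{\Xi_ke_k}{\|\Xi_ke_k\|},\qquad \Xi_k=P^\perp_{W_k}\Xi P^\perp_{W_k}.
\]
The phase ends when the computed value of $s_k$, which does not depend on signs, exceeds $\underline s/2$. With $h=h_{k-1}$, equation \eqref{eq:rot} gives
\begin{equation}\label{eq:lin}
\zeta_{k+1}=\frac{\zeta_k\chi_k\,(h^T\Xi_kh-\xi_k^T\Xi_k\xi_k)+(\chi_k^2-\zeta_k^2)\,h^T\Xi_k\xi_k}{\ell_k^2\,\|\Xi_ke_k\|}.
\end{equation}

While $s_k\le\underline s$, the vectors $h-u$, $P_{W_k}h$ and $e_k-\xi_k$ have norm $O(\sqrt{\underline sm})$, by \eqref{eq:id}, \eqref{eq:op} and Lemma \ref{lem:inc}. The matrix $\Xi_k$ is determined before $\xi_k$, and $\Xi_k-\Xi$ has rank $O(\log n)$. Concentration of Gaussian quadratic forms now gives, for all these $k$,
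\[
h^T\Xi_kh=u^T\Xi u+O(m\sqrt{\underline s}),\qquad
\xi_k^T\Xi_k\xi_k=\tr\Xi+o(m),\qquad
\|\Xi_ke_k\|=\|\Xi\|_F+O(\sqrt{\underline sm}).
\]
The first relation also shows that $\|\Xi_kh\|\ge c\sqrt m$. Hence \eqref{eq:lin} reads
\[
\zeta_{k+1}=\mu_k\zeta_k+\nu_k\gamma_k,\qquad 1+\delta\le\mu_k\le C,\qquad c\le\nu_k\le C,
\]
for some $\delta>0$, because $\mu_k$ is close to $\sqrt{\alpha H'(0)}$. The variables $\gamma_k=h^T\Xi_k\xi_k/\|\Xi_kh\|$ are standard normal given the past. We continue them by independent normals after the phase ends.

Let $\tau$ be the first $k$ with $|\zeta_k|\ge b_n=(\log\log n)^{1/4}$. The phase cannot end before $\tau$. Some $k\le\log n$ has $|\gamma_k|\ge b_n^2$, so $\tau\le1+\log n$. Since $\zeta_k$ is determined before $\xi_k$, the variables $\gamma_\tau,\gamma_{\tau+1},\dots$ are again iid. With $\sigma=\operatorname{sign}\zeta_\tau$, induction gives
\[
\sigma\zeta_{\tau+j}\ge(1+\delta)^j\Big(b_n-C\sum_{i\ge0}(1+\delta)^{-i}|\gamma_{\tau+i}|\Big)\ge(1+\delta)^j
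\]
until the phase ends. It therefore ends after $O(\log n)$ rounds, with $\underline s/3\le s_k\le C\underline s<s$. All $\zeta_j$ with $|\zeta_j|\ge b_n$ have the same sign $\sigma$. By assigning them the sign $+$, the estimator obtains $\sigma Y^k$ from \eqref{eq:track}.

If $P$ is even, the value of $\sigma$ is immaterial. Indeed $\hat N$ is odd, so the argument below applies to $\sigma\beta$, $\sigma a_j$, $\sigma c_j$ and $\sigma Y^k$. If $P$ is not even, choose a bounded $\psi$ and a number $t_0$ with $\varsigma=\E[\psi(y_1)\sin(t_0z_1)]>0$. In the auxiliary model with parameter $t\in[\underline s/3,s]$, the local statistic
\[
\frac1m\sum_i\psi(y_i)\sin\big(t_0(K^{1/2}Y_t)_i/t\big)
\]
has mean $\varsigma e^{-t_0^2/2t}$. By \eqref{eq:conc} and Lemma \ref{lem:dual}, its value at $(s_k,Y^k)$ is bounded below by a positive constant. It is odd and Lipschitz in $Y/\sqrt m$, so evaluating it at the computed vector reveals $\sigma$.

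\medskip\noindent\emph{Second phase.}
Let $\delta'>0$ be the minimum of $\alpha H(t)-t$ over $[\underline s/3,s]$, or over $[0,s]$ if $H(0)>0$. Take $\hat N$ as in \eqref{eq:key}, with $\bar s=s$ and $\epsilon$ small compared with $\delta'$. By \eqref{eq:track} and the Lipschitz property, the estimator can compute a vector $\check N=N^k+o(\sqrt n)$. It plays a left round with $w_{k+1}$ in the direction of $P^\perp_{W_k}\check N$, or in any permitted direction if that vector vanishes. Then $\check N\in W_{k+1}$ and $\ip{w_{k+1}}{\check N}\ge0$. By \eqref{eq:key},
\[
\big|\sqrt{s_{k+1}}-\sqrt{\alpha H(s_k)}\big|\le3\epsilon,\qquad a_{k+1}\ge-2\epsilon .
\]
The first bound gives $a_{k+1}^2=s_{k+1}-s_k\ge\delta'/2$. The second then forces $a_{k+1}>0$. So the new sign is known, and tracking continues.

Stop when the computed $s_k$ exceeds $s-\epsilon'/2$. This takes a bounded number of rounds. Output the computed $\sum_jc_jv_j$. By \eqref{eq:risk}, its risk is $1/(1+s_k)+o(1)\le1/(1+s)+\epsilon'$. The procedure is equivariant under rotations of $\R^n$, so the law of its risk is the same for every unit $\beta$. This proves Theorem \ref{thm:main}(b). \qed

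\section{The effect of inter-rows correlations}

For $K=I$ we have $H(0)=\E\vartheta_1^2$. When this vanishes, $H'(0)=2\E\vartheta_2^2$. Thus $\alpha_c=\infty$ whenever $k_*\ge3$, and by Theorem \ref{thm:main} no estimator with $o(n)$ products improves on the zero estimator, however large $\alpha$ is. An example is $y=z^2e^{-z^2}$, for which $k_*=4$, and there are channels with arbitrarily large $k_*$ \cite{DPLB}.

Correlation removes this obstruction. The condition $H(0)=H'(0)=0$ says that the law of the responses is insensitive, to first order, to the mean and covariance of $z$. But the joint law of two positively correlated responses always depends to first order on their correlation.

\begin{theorem}[A linear number of correlated samples suffices]\label{thm:finite}
In the setting of Theorem \ref{thm:main}, let $P$ be any informative channel. Suppose that, for some $\rho,\delta>0$, there are at least $\delta m$ disjoint pairs $\{i,j\}$ with $K_{ij}\ge\rho$. If $P$ is even, $|K_{ij}|\ge\rho$ is enough. Then
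\[
\alpha_c\le C(P,\kappa)\,\delta^{-2}\rho^{-(2k_*-2)}<\infty .
\]
Moreover, there is a constant $C$, independent of $\alpha$, such that for $\alpha>C$ the estimator of Theorem \ref{thm:main}(b) achieves $\cR(\hat\beta)\le Cn/m$ w.h.p. In particular this holds for every stationary $K$ that satisfies \eqref{eq:K} and has a positive autocorrelation at some nonzero lag.
\end{theorem}

\begin{proof}
Take $\psi=\operatorname{sign}\vartheta_{k_*}$ and put $\psi_l=\E[\psi(y_1)\he_l(z_1)]$, so that $\psi_{k_*}>0$. Mehler's formula gives $\E[\psi(y_i)\psi(y_j)]=\sum_l\psi_l^2K_{ij}^l$. Differentiate in the parameter $K_{ij}=K_{ji}$ of the Gaussian density:
\[
\E\Big[\psi(y_i)\psi(y_j)\big((Jz)_i(Jz)_j-J_{ij}\big)\Big]=\sum_{l\ge1}l\,\psi_l^2K_{ij}^{l-1}.
\]
For each of the given pairs, all nonzero terms on the right have the same sign. For even $P$ this uses that only even $l$ occur. The absolute value of the sum is therefore at least $\Gamma=k_*\psi_{k_*}^2\rho^{k_*-1}$.

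Since $Jz=K^{-1/2}u$,
\[
\E[(Jz)(Jz)^T-J\mid y]=M+xx^T,\qquad M=K^{-1/2}(C_0-I)K^{-1/2},\quad x=K^{-1/2}N_0 .
\]
Summing over the disjoint pairs gives
\[
\delta m\Gamma\le\sqrt m\,\big(\E\|M\|_F^2\big)^{1/2}+\E\|x\|^2\le\|J\|\,m\Big(\sqrt{H_m'(0)}+H_m(0)\Big).
\]
So either $H(0)>0$ or $H'(0)\ge c(\kappa)\delta^2\Gamma^2$, which bounds $\alpha_c$.

Since $H$ is nondecreasing and $C^1$, it follows that $H(t)\ge c\min(t,1)$ for some $c>0$. If $\alpha>1/c$, then $\alpha>\alpha_c$ and $\alpha H(t)>t$ on $(0,c\alpha)$. Apply Theorem \ref{thm:main}(b) with $s=c\alpha/2$ and $\epsilon'=1/\alpha$.
\end{proof}

The power of $\rho$ in this theorem cannot be improved.

\begin{corollary}[Weakly correlated pairs]\label{cor:pairs}
Let $K$ be block diagonal with blocks $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, and let $P$ be even with $k=k_*\ge4$. Then, as $\rho\to0$,
\[
\alpha_c=\frac{1+o(1)}{k^2\,(\E\vartheta_k^2)^2\,\rho^{2k-2}} .
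\]
\end{corollary}

\begin{proof}
Evenness gives $H(0)=0$. For one block, $H'(0)=\frac12\E\|K^{1/2}MK^{1/2}\|_F^2$, with $M$ as in the preceding proof. Let $P_y$ be the law of one response and $p$ the density of $(y_1,y_2)$ with respect to $P_y^{\otimes2}$. Mehler's formula and Gaussian integration by parts give, in $L^2(P_y^{\otimes2})$,
\[
p=\sum_l\rho^l\vartheta_l\otimes\vartheta_l,\qquad
pM_{12}=\sum_ll\rho^{l-1}\vartheta_l\otimes\vartheta_l,\qquad
pM_{11}=\sum_l\sqrt{(l+1)(l+2)}\,\rho^l\,\vartheta_{l+2}\otimes\vartheta_l .
\]
Here $\E\vartheta_l^2\le1$, and $\vartheta_l=0$ for $0<l<k$. So, in $L^2$, we have $p\to1$ and $\rho^{1-k}pM_{12}\to k\,\vartheta_k\otimes\vartheta_k$, while $\rho^{1-k}pM_{11}$ and $\rho^{1-k}pM_{22}$ tend to zero.

The density $p$ is also the average of the Mehler kernel over two independent one-response posteriors. Each has mean zero and variance one, so Jensen's inequality gives $p\ge\exp(-\rho^2/(1-\rho^2))$. We may therefore pass to the limit in $\rho^{2-2k}\,\E\|M\|_F^2=\int\|\rho^{1-k}pM\|_F^2\,p^{-1}\,dP_y^{\otimes2}$. The limit is $2k^2(\E\vartheta_k^2)^2$.
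\end{proof}

\subsection{Additional observations}

The rate $n/m$ in Theorem \ref{thm:finite} is in general optimal among all estimators. Suppose that $y_t$ is a Lipschitz function of $z_t$ plus independent Gaussian noise. The Kullback--Leibler divergence between the laws of the data under $\beta$ and $\beta'$ is then at most $Cm\|\beta-\beta'\|^2$, and Fano's inequality bounds the minimax risk below by $c\min(1,n/m)$. For these channels, positive correlation leaves only a constant factor between the efficient and the statistical sample sizes.

For the linear channel with white noise of variance $\sigma^2$, we have $C_s=((1+s)I+K/\sigma^2)^{-1}$ and
\[
H_m(s)=\frac{1+s}m\,\tr\Big[K\big(K+\sigma^2(1+s)I\big)^{-1}\Big].
\]
The equation $s=\alpha H(s)$ is then the fixed-point equation of \cite[Theorem 6]{Sto} for isotropic features, with ridge parameter $\lambda=\sigma^2/\alpha$ and $\hat\gamma=\lambda s$. The trace is concave in the eigenvalues of $K$, whose mean is one. So $K=I$ maximizes $H$, and correlation cannot lower the optimal risk for this channel.

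\section{Conclusion}

We determined the optimal risk and the recovery threshold for single-index regression with correlated Gaussian samples, among all estimators that use a sublinear number of matrix-vector products. A logarithmic number of products attains the optimum. Under any fixed positive correlation, every informative channel can be learned efficiently from a linear number of samples. The generative exponent then affects the constant in the sample size and no longer the power of the dimension.

The lower bound concerns access to the design through products. It is not a statement about all polynomial-time algorithms. We also assumed that the model is known, that the response noise is independent, and that correlations decay exponentially. Correlated noise, long memory and several hidden directions are not treated here.

\end{document}
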